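# Generalized Eigenvectors from a Poor Start: Tight Bounds With and Without Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how the cost of computing generalized eigenvectors depends on the starting vector. Ge, Jin, Kakade, Netrapalli and Sidford (2016) reduce the problem to calls to an approximate linear system solver. Their running time is linear in $\log(1/\epsilon)$, but quadratic in $L=\log(1/\cos\theta_0)$, where $\theta_0$ is the initial angle. We ask whether the square is necessary.

For deterministic algorithms it is. With relative eigengap $\rho$ and a sufficiently poor start, the optimal number of calls is $\Theta(L/\sqrt\rho+L^2\log(1/\rho))$. If only matrix-vector products are available, the optimal number is $\sqrt\kappa$ times this, where $\kappa$ is the condition number. The square is present already for $\kappa=2$.

For randomized algorithms it is not. Feeding back a random multiple of the solver's residual leads to $O(\rho^{-1/2}(L+\log(1/\epsilon)))$ calls, even if the solver only halves the squared error and is otherwise adversarial. This matches the Lanczos method with exact solves. We extend the randomized bound to the top $k$ generalized eigenvectors and to canonical correlation analysis (CCA).

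## 1 Introduction

Given a symmetric matrix $A$ and a positive definite matrix $B$, the generalized eigenvector problem asks for the solutions of $Av=\lambda Bv$ with the largest $|\lambda|$. CCA is a special case. On large instances we can multiply by $A$ and $B$, but we can apply $B^{-1}$ only approximately.

Ge et al. (2016) analyze the power method in this setting. Suppose the starting vector has cosine $\eta$ with the top eigenvector, and let $L=\log(1/\eta)$. With a solver that halves the squared error per call, their algorithm GenELin reaches error $\epsilon$ in
$$O\Big(\frac1\rho\Big(L\log\frac1{\rho\eta}+\log\frac1\epsilon\log\frac1\rho\Big)\Big)$$
calls. Warm starts are what prevent a $\log^2(1/\epsilon)$ term here. They do not prevent the $L^2$ term. In the early iterations the desired component is as small as $\eta$, and each system is solved accurately enough to preserve it. Since $\eta$ is typically polynomially small in the dimension, this term can dominate.

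Is the $L^2$ term a feature of the analysis, of the algorithm, or of the problem? With exact solves it is absent. Warm starts remove the corresponding term at the end of the computation, so one might expect a similar device to work at the beginning.

We show that no deterministic device works, and that one fresh random number per iteration does. In both cases we determine the complexity up to a constant factor.

### 1.1 Our Approach

The error of a linear system solver differs from ordinary noise, because its residual is known exactly. If the solver maps $b$ to $w$, then $b=Bw+r$ with $r$ computable. Any part of the top eigenvector that the solver drops from $w$ is still in $r$. We therefore continue the power method from $Aw+gr$. If $g$ were known in advance, the solver could make the two contributions cancel. If $g$ is drawn afterwards, it cannot. Shift-and-invert then gives acceleration.

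Without randomness, we feed the residuals back through a filter that nearly vanishes on a whole interval of candidate eigenvalues. An interval of width $h$ needs about $L/\sqrt h$ iterations. The filter amplifies errors by $e^{O(L\sqrt h)}$, so each iteration needs only $O(1+L\sqrt h)$ calls.

The lower bound explains the remaining $L^2$ term. To exclude a hidden eigenvalue $\lambda$, an algorithm must in effect solve $(\lambda B-A)w=Bw_0$ to accuracy $\eta$. For $B=I$, one Krylov space serves all $\lambda$. For general $B$, we exhibit about $L\log(1/\rho)$ shifts whose costs add up, by showing that each product shrinks a certain volume by at most $e^{O(1/\sqrt\kappa)}$. The adversary then plants an eigenvector at a neglected shift.

### 1.2 Previous Work

The dependence on $\rho$ in GenELin was improved to $1/\sqrt\rho$ using shift-and-invert (Wang et al., 2016; Allen-Zhu and Li, 2017) and momentum (Mai and Johansson, 2019; Xu, 2023). These bounds retain at least two logarithmic factors. So does the initial phase of the shift-and-invert method of Garber et al. (2016).

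The noisy power method (Hardt and Price, 2014) needs the noise along the top eigenvector to be $O(\rho\cos\theta_t)$. Aguié et al. (2026) prove an accelerated version and show that its noise conditions cannot be relaxed. In that model the noise is not observed. Preconditioned inverse iteration tolerates constant accuracy, but the rate guarantees of Knyazev and Neymeyr (2003) and Alimisis et al. (2024) need a sufficiently good start.

Ge et al. observe an $\Omega(\sqrt\kappa)$ lower bound by a reduction from linear systems. Simchowitz et al. (2018) prove an $\Omega(k\log d/\sqrt\rho)$ lower bound for randomized algorithms when $B=I$. We know of no earlier lower bound that is superlinear in $L$.

We borrow several tools:

- the shrinking shifts of Garber et al. (2016);
- error feedback (Richtárik et al., 2021), which Qian et al. (2021) combine with acceleration;
- noise shaping from sigma-delta quantization (Güntürk, 2003);
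- the detection of negative curvature by the failure of an accelerated method (Carmon et al., 2017);
- the Jacobi–Davidson correction equation (Sleijpen and van der Vorst, 1996);
- resisting oracles (Nemirovsky, 1992).

### 1.3 Our Results

A *call* is one product with $A$ or $B$, or one use of a solver that halves the squared error.

**Theorem 1** (Informal version of Theorems 4 and 7). *Let $\eta$ be polynomially small in $\rho/\kappa$. The deterministic complexity of computing the top generalized eigenvector is*
$$\Theta\Big(\frac L{\sqrt\rho}+L^2\log\frac1\rho\Big)\text{ calls},\qquad\text{or}\qquad\Theta\Big(\sqrt\kappa\Big(\frac L{\sqrt\rho}+L^2\log\frac1\rho\Big)\Big)\text{ matrix-vector products.}$$

**Theorem 2** (Informal version of Theorems 3 and 5). *A randomized algorithm computes the top generalized eigenvector with $O(\rho^{-1/2}\log\frac1{\eta\epsilon})$ calls. If the top $k$ eigenvalues are of comparable size, another computes the top $k$ eigenspace with $O(k\rho^{-1/2}\log\frac{d\kappa}\epsilon)$ calls.*

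Table 1 compares these bounds with earlier ones.

**Table 1:** Calls for the top eigenvector, with $\epsilon=\eta$ polynomially small in $\rho$.

| Method | Upper bound | Matching lower bound |
|---|---|---|
| GenELin (Ge et al., 2016) | $L^2/\rho$ | |
| Momentum (Mai and Johansson, 2019; Aguié et al., 2026) | $L^2/\sqrt\rho$ | |
| This paper, deterministic | $L/\sqrt\rho+L^2\log(1/\rho)$ | Theorem 7 |
| This paper, randomized | $L/\sqrt\rho$ | Simchowitz et al. (2018) |

### 1.4 Paper Overview

Sections 2 and 3 fix the notation and the problem. Section 4 gives the algorithms, Section 5 applies them to CCA, and Section 6 states the lower bound. All proofs are in the appendix.

## 2 Notation

We write $\|w\|_B=\sqrt{w^\top Bw}$ and $R(w)=w^\top Aw/w^\top Bw$. Unmarked norms are Euclidean or spectral, and $\kappa$ is an upper bound on the condition number of $B$. The letters $c$ and $C$ denote positive universal constants.

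It is convenient to work with $M=B^{-1/2}AB^{-1/2}$, which is never formed. A vector $x$ is *explicit* if we store $B^{-1/2}x$, and *implicit* if we store $B^{1/2}x$. If $x$ is explicit, then one product makes $x$ implicit, and one product gives $Mx$ implicitly. We can compute the inner product of an explicit vector with an implicit one. In particular, we can apply the Rayleigh–Ritz procedure to any explicit vectors.

## 3 Problem Statement

Let $v_1,\dots,v_d$ be $B$-orthonormal generalized eigenvectors, ordered so that $\sigma_i=|\lambda_i|$ is nonincreasing. We assume that $A$ is scaled so that $\sigma_1\le1$, which is automatic for CCA. The relative gap is $\rho=1-\sigma_{k+1}/\sigma_k$, and the absolute gap is $\omega=\sigma_k-\sigma_{k+1}$.

A $k$-dimensional subspace has *error* $\epsilon$ if its largest principal angle $\theta$ with $\mathrm{span}(v_1,\dots,v_k)$, in the $B$-inner product, satisfies $\sin\theta\le\epsilon$.

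For $k=1$, let $\mathcal P(\rho,\eta)$ be the set of instances $(A,B,w_0)$ with $\sigma_1\in[\frac12,1]$, relative gap at least $\rho$, and $\cos\theta(w_0,v_1)\ge\eta$. The algorithm is given $w_0$, $\rho$ and $\eta$. The parameters $\rho,\eta,\epsilon$ and the failure probability $\zeta$ are taken to be at most $\frac12$. Arithmetic, including Rayleigh–Ritz, is exact.

## 4 Our Results

**Linear system solver.** A solver $\mathcal S$ of accuracy $\delta$ maps $b$ to a vector $w$ with
$$\|w-B^{-1}b\|_B^2\le\delta\,\|B^{-1}b\|_B^2 .$$
Equivalently, it maps an implicit $z$ to an explicit $x$ with $\|x-z\|^2\le\delta\|z\|^2$. This is the black box of Ge et al., since a warm start amounts to passing a residual. The answer may depend arbitrarily on the past, including the algorithm's past random choices. A *randomized solver* need only satisfy the inequality in expectation given the past.

We are given $\delta=\frac12$. Iterative refinement yields $\delta=2^{-j}$ with $O(j)$ calls. Conjugate gradients implements one solver call with $O(\sqrt\kappa)$ products.

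### 4.1 Top-1 Setting

The basic iteration is a small change to the inexact power method.

> **Algorithm 1: Power method with random residual feedback**
>
> **Input:** a pair $(A,B)$, a vector $b_0$, and $T$.
>
> For $t=0,\dots,T-1$:
> 1. $w_t\leftarrow\mathcal S(b_t)$, with accuracy $10^{-6}$.
> 2. Draw $g_t$ uniformly from $[-1,1]$.
> 3. $b_{t+1}\leftarrow Aw_t+g_t(b_t-Bw_t)$.

We use it as the test in a search for the algebraically largest eigenvalue. Let $\alpha=10^{-6}/2$.

> **Algorithm 2: Search**
>
> **Input:** $(A,B)$, $w_0$, a bound $U\ge\sigma_1$, and a tolerance $\xi$.
>
> Set $\bar\lambda\leftarrow U$, $D\leftarrow2U$, $w\leftarrow w_0$. While $D>\xi$:
> 1. Run a *test* that looks for $w'$ with $R(w')\ge\bar\lambda-D/2$.
> 2. If it finds one, set $w\leftarrow w'$. Otherwise set $\bar\lambda\leftarrow\bar\lambda-\alpha D$.
> 3. $D\leftarrow(1-\alpha)D$.
>
> **Return** $w$.

The randomized test runs Algorithm 1 on the pair $(\alpha DB,\ (\bar\lambda+\alpha D)B-A)$ from $b_0=Bw_0$, and inspects the iterates. Its linear systems are solved by Lemma 8. The deterministic test is the filtered iteration of Lemma 10.

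The full algorithm runs the search on $A$ and on $-A$, and keeps the output with larger $|R|$. It then repeats the local step of Section 4.2.

**Theorem 3.** *On $\mathcal P(\rho,\eta)$, with any solver or randomized solver, the algorithm with the randomized test achieves error $\epsilon$ with probability at least $1-\zeta$. The number of calls is*
$$O\Big(\frac1{\sqrt\rho}\log\frac1{\eta\epsilon\zeta}\Big).$$

**Theorem 4.** *On $\mathcal P(\rho,\eta)$, with any solver, the algorithm with the deterministic test achieves error $\epsilon$. It uses no randomness, and the number of calls is*
$$O\Big(\frac1{\sqrt\rho}\log\frac1{\eta\rho\epsilon}+\log\frac1\rho\,\log^2\frac1{\eta\rho}\Big).$$

**Remarks:**

- Neither bound depends on $d$ or $\kappa$.
- In Theorem 4 the squared logarithm is not multiplied by any power of $1/\rho$.

### 4.2 Top-k Setting

We maintain an explicit $k$-dimensional subspace $\mathcal W$. It has Ritz vectors $u_i$ and Ritz values $\mu_i=s_i|\mu_i|$, where $s_i=\pm1$ and $|\mu_1|\ge\dots\ge|\mu_k|$. Let $\Pi$ be the projector onto $\mathcal W^\perp$, and put
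$$N=\Pi M\Pi,\qquad r_i=\Pi Mu_i,\qquad\Phi=\sum_i|\mu_i|.$$
To *offer* a vector $x$ is to propose replacing $\mathcal W$ by the span of the $k$ Ritz vectors of largest modulus in $\mathcal W+\mathrm{span}(x)$. Two kinds of steps make offers, each with a tolerance $\xi$.

**Local step.** Choose $i\in[k]$ uniformly. Let $\nu$ range over $2\xi,4\xi,\dots$, ending with the first value that is at least $|\mu_k|$. For each $\nu$, solve
$$\big((|\mu_i|+\nu)I-s_iN\big)\,y=s_ir_i$$
to accuracy $\frac18$ by Lemma 8, and offer $\Pi y$.

**Global step.** Let $U=4000(|\mu_k|+\xi)$ and draw a Gaussian $w_0$. Run the randomized search on $N$ and on $-N$, with bound $U$ and tolerance $\xi/2$. Also run Algorithm 1 on $N/U$ from $Bw_0$, and for each iterate $x$ take the Ritz vector of $N$ of largest modulus in $\mathrm{span}(x,\mathcal S(Nx))$. Offer the images under $\Pi$ of all these vectors.

All offers in a round are computed from the same $\mathcal W$, and the one with the largest $\Phi$ is accepted. Let $\ell=\log(2d\kappa)$.

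> **Algorithm 3: Top-$k$ eigenspace**
>
> Start from any $\mathcal W$, and let $J=\lceil\log_2(4/\omega)\rceil$.
> 1. For $j=1,\dots,J$, run $Ck\log(J-j+2)$ rounds with $\xi=2^{-j}$. Each round has a local step and a global step.
> 2. Run $Ck(\ell+\log\frac1\epsilon)$ rounds with $\xi=2^{-J}$. Each round has a local step and, with probability $1/\ell$, a global step.

**Theorem 5.** *Let $\gamma=\max(16,1/\sigma_k)$. With any solver or randomized solver, and with probability at least $0.9$, Algorithm 3 achieves error $\epsilon$ and uses*
$$O\Big(\frac k{\sqrt\rho}\log\frac{d\kappa}\epsilon+k\log(d\kappa)\log\gamma\log\log\gamma\Big)$$
*calls. It needs $O(dk+k^3)$ further operations per call.*

**Remarks:**

- A lower bound on $\omega$ that is correct within a constant factor suffices.
- Simchowitz et al. (2018) prove the following for $B=I$ and $d\ge\mathrm{poly}(k,1/\rho)$. Any randomized algorithm needs $\Omega(k\log d/\sqrt\rho)$ products to find an orthonormal $W$ with $\mathrm{tr}(W^\top|A|W)\ge(1-c\rho)\sum_{i\le k}\sigma_i$, even when $\sigma_1/\sigma_k=O(1)$. Error $1/d$ implies this condition. So Theorem 5 is optimal for $\epsilon=1/d$, $\gamma=O(1)$ and $\kappa\le\mathrm{poly}(d)$. Taking $w_0$ random shows that Theorem 3 is optimal for $\epsilon=\eta=1/d$.

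## 5 Application to CCA

Let $X\in\mathbb R^{n\times d_1}$ and $Y\in\mathbb R^{n\times d_2}$ have empirical covariances $S_{xx},S_{yy}\succ0$ and cross-covariance $S_{xy}$. As in Ge et al., we take
$$A=\begin{pmatrix}0&S_{xy}\\S_{xy}^\top&0\end{pmatrix},\qquad B=\begin{pmatrix}S_{xx}&0\\0&S_{yy}\end{pmatrix}.$$
The nonzero eigenvalues of this pair are the canonical correlations and their negatives. Its top $2k$ eigenspace is the direct sum of the two top $k$ canonical subspaces.

**Theorem 6.** *Define $\rho$ and $\gamma$ from the canonical correlations, and let $d=d_1+d_2$. With probability at least $0.9$, both top $k$ canonical subspaces can be computed to error $\epsilon$ within the bounds of Theorem 5. Here a call is a product with $X$, $Y$ or their transposes, or a solver call for $S_{xx}$ or $S_{yy}$.*

**Remarks:**

- One epoch of SVRG halves the expected suboptimality (Johnson and Zhang, 2013, Theorem 1), so it is a randomized solver. It costs $O(d(n+\tilde\kappa))$, where $\tilde\kappa$ is the largest ratio, over the two views, of a squared row norm to the least covariance eigenvalue.
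- For $\gamma=O(1)$, the total time spent in calls is then $O(dk(n+\tilde\kappa)\rho^{-1/2}\log(d\kappa/\epsilon))$, with no hidden logarithms.

## 6 Lower Bound for Deterministic Algorithms

The algorithms in this section may multiply $A$ and $B$ by arbitrary vectors. We make no span assumption.

**Theorem 7.** *Let $\rho\le\frac1{12}$, $\kappa\ge2$ and $\eta\le(\rho/\kappa)^C$. Put*
$$n_*=\sqrt\kappa\Big(\frac L{\sqrt\rho}+L^2\log\frac1\rho\Big),$$
*and let $d\ge Cn_*$. Suppose a deterministic algorithm uses only products with $A$ and $B$, and achieves error $\frac12$ on every instance in $\mathcal P(\rho,\eta)$ with $A\succeq0$ and condition number at most $\kappa$. Then it makes at least $cn_*$ products on some such instance.*

*For $\kappa=2$ this remains true if the algorithm may also call a solver for free.*

**Remarks:**

- Theorem 4, with conjugate gradients as the solver, matches this bound. At constant gap, GenELin is therefore optimal among deterministic algorithms in its dependence on $\kappa$ and $\theta_0$.
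- Consider any deterministic method for matrix pairs with $O(1)$ calls per step, such as preconditioned inverse iteration or LOBPCG. It cannot satisfy a global bound $\tan\theta_t\le Kq^t\tan\theta_0$ with $K$ and $q<1$ depending only on $\rho$ and $\kappa$. The exact power method satisfies such a bound.
- The theorem concerns guarantees that hold for every start with $\cos\theta_0\ge\eta$, as the guarantee for GenELin does. It does not cover an analysis that uses other properties of a Gaussian start.

## 7 Conclusion

The squared logarithm in the running time of GenELin is necessary for deterministic algorithms and unnecessary for randomized ones. With random residual feedback, a solver of constant accuracy is as useful as an exact one, up to a constant factor in the worst-case number of calls.

Our constants are large, and we have neither run experiments nor analyzed rounding errors. We leave open whether a Gaussian start, with no later randomness, suffices against an adversarial solver, and whether the term involving $\gamma$ in Theorem 5 can be removed.

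## A Solving Shifted Systems via Accelerated Gradient Descent

In Lemmas 8 and 10, $H$ is a symmetric matrix that maps explicit vectors to implicit ones in $O(1)$ calls. Every subroutine runs for a preset number of steps, so its cost bound holds even when its hypotheses fail.

The following lemma turns a solver for $B$ into a solver for a related matrix, with no logarithmic loss. It is the method of Nesterov (1983) with error feedback.

**Lemma 8.** *Let $hI\preceq H\preceq I$, let $z$ be implicit, and let $x^*=H^{-1}z$. With $O(T)$ calls we can compute an explicit $x$ with*
$$\mathbb E\|x-x^*\|_H^2\le\frac{16}{hT^2}\|x^*\|_H^2 .$$
*If the solver's guarantee holds surely, so does this one.*

*Proof.* Let $f(x)=\frac12\|x-x^*\|_H^2$, $a_t=t/8$ and $A_t=\sum_{j\le t}a_j=t(t+1)/16$. Use accuracy $\frac14$, start from $x_0=p_0=q_0=0$, and iterate
$$y_t=\frac{A_{t-1}x_{t-1}+a_tq_{t-1}}{A_t},\qquad g_t=Hy_t-z,\qquad x_t=y_t-\mathcal S(g_t),$$
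$$p_t=p_{t-1}-a_tg_t,\qquad q_t=q_{t-1}+\mathcal S(p_t-q_{t-1}).$$
The vectors $g_t,p_t$ are implicit and the others are explicit.

Let $e_t=q_t-p_t$. Then
$$\mathbb E\|e_t\|^2\le\tfrac14\mathbb E\|a_tg_t+e_{t-1}\|^2\le\tfrac12a_t^2\,\mathbb E\|g_t\|^2+\tfrac12\mathbb E\|e_{t-1}\|^2,$$
so $\sum_t\mathbb E\|e_t\|^2\le\sum_ta_t^2\,\mathbb E\|g_t\|^2$.

Since $H\preceq I$, we have $f(x_t)\le f(y_t)-\frac12\|g_t\|^2+\frac12\|\mathcal S(g_t)-g_t\|^2$. Hence $\mathbb Ef(x_t)\le\mathbb Ef(y_t)-\frac38\mathbb E\|g_t\|^2$. By convexity,
$$\begin{aligned}A_tf(y_t)-A_{t-1}f(x_{t-1})&\le a_tg_t^\top(p_{t-1}-x^*)+a_tg_t^\top e_{t-1}\\&\le\tfrac12\|p_{t-1}-x^*\|^2-\tfrac12\|p_t-x^*\|^2+a_t^2\|g_t\|^2+\tfrac12\|e_{t-1}\|^2 .\end{aligned}$$
Summing gives
$$A_T\,\mathbb Ef(x_T)\le\tfrac12\|x^*\|^2+\sum_t\big(\tfrac32a_t^2-\tfrac38A_t\big)\mathbb E\|g_t\|^2\le\tfrac12\|x^*\|^2 .$$
Finally, $\|x^*\|^2\le\|x^*\|_H^2/h$. ∎

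## B Proofs of Main Theorems

### B.1 Top-1 Setting

In the coordinates of Section 2, Algorithm 1 reads $x_t=\mathcal S(z_t)$ and $z_{t+1}=Mx_t+g_t(z_t-x_t)$.

**Lemma 9.** *Let $M$ be any symmetric matrix with a unit eigenvector $v$ whose eigenvalue satisfies $|\lambda|\ge\frac12$. Suppose $|v^\top z_0|\ge\eta\|z_0\|>0$. With probability at least $1-2^{-T}\eta^{-1/2}$, some $t<T$ satisfies $\|Mx_t\|>10^{-3}\|x_t\|$.*

*Proof.* Call such a $t$ a success. Let $\phi_t=(\|z_t\|/|v^\top z_t|)^{1/2}$ if no success precedes $t$, and $\phi_t=0$ otherwise.

Condition on the history through the solver's answer $x_t$. Write $a=v^\top x_t$, $e=v^\top(z_t-x_t)$ and $\beta=|a+e|=|v^\top z_t|$. Then $v^\top z_{t+1}=\lambda a+g_te$.

If $|e|<\beta/5$, then $|\lambda a+g_te|\ge\frac25\beta-\frac15\beta=\beta/5$. If $|e|\ge\beta/5$, then
$$\mathbb E|\lambda a+g_te|^{-1/2}\le|e|^{-1/2}\,\mathbb E|g_t|^{-1/2}=2|e|^{-1/2},$$
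because the integral of $|g|^{-1/2}$ over an interval of length $2$ is largest when the interval is centered at $0$. In both cases $\mathbb E|v^\top z_{t+1}|^{-1/2}\le5\beta^{-1/2}$.

If $t$ is not a success, then $\|z_{t+1}\|\le10^{-3}\|z_t\|+2\|z_t-x_t\|$ for every $g_t$. Now average over the solver's answer. Jensen's inequality gives
$$\mathbb E\phi_{t+1}\le5\sqrt{3\cdot10^{-3}}\;\mathbb E\phi_t\le\tfrac12\mathbb E\phi_t .$$
We have $\phi_0\le\eta^{-1/2}$, and $\phi_T\ge1$ if there is no success. Markov's inequality finishes the proof. ∎

The next lemma is the deterministic test.

**Lemma 10.** *Let $H\preceq I$ and $0<h\le\frac14$. Suppose $H$ has a unit eigenvector $v$ with eigenvalue $-a$, where $a\in[0.9h,h]$. Let $z$ be an implicit unit vector with $|v^\top z|\ge\eta$, and put $m=\lceil\log_2(4/(\eta\sqrt h))\rceil$. A deterministic algorithm finds an explicit $x$ with $x^\top Hx<0$ in $O(m/\sqrt h+m^2)$ calls.*

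*Proof.* **The filter.** Put $u_0=\sqrt{h/(1+h)}$, $u_a=\sqrt{a/(1+a)}$, $s_0=1-u_0$ and $s_a=1-u_a$. Then $0.9u_0\le u_a\le u_0\le\frac12$ and $u_a\ge\sqrt h/2$. Define
$$F(s)=\Big(\frac{1-s/s_0}{1-s_0s}\Big)^m .$$
This function is analytic on the closed unit disc, and $F(0)=1$. On the unit circle its modulus is $\beta=s_0^{-m}\le e^{2m\sqrt h}$. Also
$$|F(s_a)|\le\Big(\frac{u_0-u_a}{s_0u_0}\Big)^m\le2^{-m}.$$

**The iteration.** Let $T=\lceil Cm/\sqrt h\rceil$, and use accuracy $(32\beta)^{-2}$. Each solve costs $O(1+m\sqrt h)$ calls, which gives the stated total.

Write $u=1-s$, $X=\sum_{t<T}x_ts^t$ and $E=\sum_{t<T}e_ts^t$. Let $y_t$ be the coefficient of $s^t$ in
$$uz+(uF-1)E-(1-u^2)HX .$$
Both $uF-1$ and $1-u^2$ vanish at $s=0$, so $y_t$ is an implicit vector determined by earlier steps. With $x_{-1}=x_{-2}=0$, set
$$x_t=2x_{t-1}-x_{t-2}+\mathcal S(y_t),\qquad e_t=\mathcal S(y_t)-y_t .$$
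The coefficient of $s^t$ in $u^2X$ is $y_t+e_t$, and therefore
$$\big(u^2+(1-u^2)H\big)X\equiv u\,(z+FE)\pmod{s^T}.\tag{1}$$
We apply Rayleigh–Ritz to $\mathrm{span}(x_0,\dots,x_{T-1})$. Let $P$ project onto this span, and suppose for a contradiction that $\hat H=PHP\succeq0$.

**The errors stay bounded.** For $|s|<1$ we have $\mathrm{Re}\,u\ge|u|^2/2$ and $|u|\le2$. Hence for $\lambda\in[0,1]$,
$$\mathrm{Re}\,\frac{u^2+(1-u^2)\lambda}u=(1-\lambda)\,\mathrm{Re}\,u+\lambda\,\mathrm{Re}\,\frac1u\ge\frac{|u|^2}8 .$$
So $u^3(u^2+(1-u^2)\hat H)^{-1}$ is analytic in the open disc, with norm at most $8$.

Let $\|\cdot\|_T$ be the $\ell_2$ norm of the first $T$ coefficients. Multiplying (1) by $P$ and using Parseval's identity gives
$$\|u^2X\|_T\le8\,(1+\beta\|E\|_T).$$
The solver guarantees $\|E\|_T\le(\|u^2X\|_T+\|E\|_T)/(32\beta)$, so $\|E\|_T\le\|u^2X\|_T/(16\beta)$. Together these give $\|u^2X\|_T\le16$. Thus $\|e_t\|\le1$ and $\|x_t\|\le16T^2$ for all $t<T$.

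**The contradiction.** By (1), the scalar function
$$\Psi(s)=u\,(v^\top z+F\,v^\top E)-\big(u^2-a(1-u^2)\big)\,v^\top X$$
vanishes to order $T$ at $0$. Its modulus on the unit circle is at most $100\beta T^3$. The Schwarz lemma gives
$$|\Psi(s_a)|\le100\beta T^3s_a^T\le100e^mT^3e^{-Cm/2}<2^{-m}$$
for large $C$, where we used $h^{-1/2}\le2^m$.

At $s=s_a$ the factor $u^2-a(1-u^2)$ is zero, and $|v^\top E|\le1/u_a$. Hence $|\Psi(s_a)|\ge u_a\eta-2^{-m}\ge2^{-m}$, a contradiction. ∎

**Lemma 11.** *Suppose $\sigma_1\le U$ and $\xi\le U/2$. Suppose $w_0$ has cosine at least $\eta$ with an eigenvector for the algebraically largest eigenvalue $\lambda_{\max}$. Then Algorithm 2 returns $w$ with $R(w)\ge\lambda_{\max}-\xi$:*

1. *with probability at least $1-\zeta$, in $O(\sqrt{U/\xi}\,\log\frac1{\eta\zeta})$ calls, using the randomized test;*
2. *for $U=1$, in $O(\xi^{-1/2}\log\frac1{\eta\xi}+\log\frac1\xi\log^2\frac1{\eta\xi})$ calls, using the deterministic test.*

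*Proof.* The inequality $R(w)\ge\bar\lambda-D$ always holds. The inequality $\lambda_{\max}\le\bar\lambda$ is preserved provided the test succeeds whenever
$$\bar\lambda-\alpha D<\lambda_{\max}\le\bar\lambda .\tag{2}$$
The two inequalities give the conclusion, so assume (2).

(1) Let $B'=(\bar\lambda+\alpha D)B-A$. Then $\alpha DB\preceq B'\preceq3UB$. Lemma 8 gives a randomized solver for $B'$, of accuracy $10^{-6}$, in $O(\sqrt{U/D})$ calls.

The pair $(\alpha DB,B')$ has eigenvalues $\alpha D/(\bar\lambda+\alpha D-\lambda_i)\in(0,1]$, and the largest is at least $\frac12$. For this pair, the coordinates of $z_0$ in the eigenbasis are $v_i^\top Bw_0/\sqrt{\bar\lambda+\alpha D-\lambda_i}$. The coordinate for $\lambda_{\max}$ is amplified most, so its relative size is still at least $\eta$, and Lemma 9 applies.

For $0\preceq M'\preceq I$ we have $x^\top M'x\ge\|M'x\|^2$. A successful iterate $w'$ therefore satisfies
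$$\frac{\alpha D}{\bar\lambda+\alpha D-R(w')}>10^{-6}=2\alpha,$$
and so $R(w')>\bar\lambda-D/2$.

Give the $j$th test from the end failure probability $2^{-j}\zeta$. It costs $O\big((1-\alpha)^{j/2}\sqrt{U/\xi}\,(j+\log\frac1{\eta\zeta})\big)$ calls, and these costs sum to the stated bound.

(2) Apply Lemma 10 with $H=((\bar\lambda-D/2)I-M)/4$, $h=D/8$, and $z$ the normalized starting vector. By (2), $H$ has the eigenvalue $-a$ with $a\in[(1-2\alpha)h,h]$. A vector with $x^\top Hx<0$ passes the test. There are $O(\log\frac1\xi)$ tests, and their values of $h^{-1/2}$ increase geometrically to $O(\xi^{-1/2})$. ∎

**Proof of Theorems 3 and 4.** We use Lemmas 12 and 14 and inequality (3) from the next subsection, with $k=1$.

Take $U=1$ and $\xi=\rho/8\le\omega/4$. Lemma 11 applies to $A$ or to $-A$, and gives $\Delta=\sigma_1-|\mu_1|\le\xi$. Offers never increase $\Delta$. So by (3), $\|N\|\le|\mu_1|+\xi$ from then on.

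By Lemmas 12 and 14, each local step costs $O(\rho^{-1/2})$ calls and multiplies $\mathbb E\Delta$ by at most $135/136$. After $O(\log\frac1{\epsilon\zeta})$ steps, $\Delta\le\epsilon^2\omega$ with probability at least $1-\zeta/2$. The error is then at most $\epsilon$ by Lemma 12.

For $k=1$ the local step makes no random choice. If the solver's guarantee holds surely, so does the contraction, and $O(\log\frac1\epsilon)$ steps suffice. ∎

### B.2 Top-k Setting

In this subsection the $v_j$ are orthonormal eigenvectors of $M$. Define
$$\Delta=\sum_{j\le k}\sigma_j-\Phi,\qquad Z=\sum_{j\le k}\mathrm{sign}(\lambda_j)v_jv_j^\top,\qquad Z_0=\sum_is_iu_iu_i^\top,$$
$$\chi_i=1-s_iu_i^\top Zu_i\in[0,2],\qquad\chi=\sum_i\chi_i=k-\mathrm{tr}(ZZ_0).$$

The *gain* of an offer is the resulting decrease in $\Delta$. By Ky Fan's principle, $\Delta\ge0$, and the new $\Phi$ is at least $\sum_i|u_i'^\top Mu_i'|$ for any $k$ orthonormal vectors $u_i'$ in the enlarged space. Thus gains are nonnegative. Replacing $u_k$ by a unit vector $x\perp\mathcal W$ shows that
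$$\text{offering }x\text{ gains at least }|x^\top Nx|-|\mu_k|,\qquad\text{and so}\qquad\|N\|\le|\mu_k|+\Delta .\tag{3}$$

**Lemma 12.** $\sin^2\theta\le\chi\le\Delta/\omega$.

*Proof.* Let $c_j=\mathrm{sign}(\lambda_j)v_j^\top Z_0v_j$. Then $|c_j|\le1-\|\Pi v_j\|^2$, $\sum_j|c_j|\le k$, and $\chi=\sum_{j\le k}(1-c_j)$. Hence $\sin^2\theta\le\sum_{j\le k}\|\Pi v_j\|^2\le\chi$. Also $\sum_{j>k}|c_j|\le\chi$. Since $\Phi=\mathrm{tr}(Z_0M)=\sum_j\sigma_jc_j$,
$$\Delta=\sum_{j\le k}\sigma_j(1-c_j)-\sum_{j>k}\sigma_jc_j\ge(\sigma_k-\sigma_{k+1})\chi .\qquad∎$$

For $y\perp\mathcal W$, define
$$q_i^\nu(y)=2s_ir_i^\top y-y^\top\big((|\mu_i|+\nu)I-s_iN\big)y .$$
Replacing $u_i$ by the normalization of $u_i+y$ shows that offering any nonzero multiple of $y$ gains at least
$$\frac{q_i^\nu(y)+\nu\|y\|^2}{1+\|y\|^2}.\tag{4}$$
The next lemma bounds $\Delta$ in terms of such single exchanges.

**Lemma 13.** *Let $\nu>0$ and $\|N\|\le|\mu_k|+\nu$. The vectors $p_i=s_i\Pi Zu_i$ have norm at most $1$, and*
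$$\Delta\le\nu\chi+2\sum_iq_i^\nu(p_i/2).$$

*Proof.* Expanding $\mathrm{tr}(ZM)=\sum_{j\le k}\sigma_j$ in blocks gives
$$\Delta=-\sum_i|\mu_i|\chi_i+2\sum_is_ir_i^\top p_i+\mathrm{tr}(ZN).$$
With $\tau_i=|\mu_i|+\nu\ge\|N\|$, it therefore suffices to prove
$$\sum_i\tau_i\chi_i-\mathrm{tr}(ZN)\ge\frac12\sum_ip_i^\top(\tau_iI-s_iN)p_i .\tag{5}$$

From $\|p_i\|^2+(1-\chi_i)^2\le\|Zu_i\|^2\le1$ we get $\chi_i\ge\frac12\|p_i\|^2$. So the left side of (5) minus the right side is nondecreasing in each $\tau_i$. We may take all $\tau_i$ equal to their minimum, and by scaling equal to $1$.

Both sides are affine in $N$, and every symmetric contraction of $\mathcal W^\perp$ is a convex combination of symmetric involutions. So we may assume $N^2=\Pi$. Then $\Sigma=Z_0+N$ is symmetric and orthogonal, and the left side of (5) equals
$$k-\mathrm{tr}(\Sigma Z)=\tfrac12\|\Sigma Z-Z^2\|_F^2 .$$

The matrix $K=\Sigma Z-Z\Sigma$ is antisymmetric, and $\Pi Ku_i=s_i(N-s_iI)p_i$. Hence the right side of (5) equals
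$$\tfrac14\sum_i\|\Pi Ku_i\|^2\le\tfrac18\|K\|_F^2 .$$
Finally, $K$ is $\Sigma Z-Z^2$ minus its transpose, so $\|K\|_F\le2\|\Sigma Z-Z^2\|_F$. ∎

**Lemma 14.** *A local step uses $O(1+\sqrt{\sigma_k/\xi})$ calls. If $\|N\|\le|\mu_k|+\xi$, its expected gain is at least $(\Delta-2\xi\chi)/(68k)$.*

*Proof.* Let $H=(|\mu_i|+\nu)I-s_iN$. Under the hypothesis, its eigenvalues lie within $|\mu_k|+\xi$ of $|\mu_i|+\nu$. Since $\nu\ge2\xi$, its condition number is at most $3+4|\mu_k|/\nu$. We run Lemma 8 with these bounds. Summing over $\nu$ and using $|\mu_k|\le\sigma_k$ gives the cost.

Fix $i$, let $p=p_i/2$, and let $g=q_i^{2\xi}(p)$. By Lemma 13, it suffices to show that if $g>0$, the step with this $i$ gains at least $g/17$ with probability at least $\frac12$.

Consider the first $\nu$ in the list with $\nu\ge g$, or the last $\nu$ if there is none. Then $\nu-2\xi\le2g$. As $\|p\|\le\frac12$, we get $q_i^\nu(p)\ge g/2$. Let $y^*=s_iH^{-1}r_i$, so that
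$$q_i^\nu(y)=2y^\top Hy^*-\|y\|_H^2 .$$

The projector $\Pi$ commutes with $H$ and fixes $y^*$, so it does not increase the error. With probability at least $\frac12$, the offered vector $y$ therefore satisfies $\|y-y^*\|_H\le\frac12\|y^*\|_H$. This holds surely if the solver's guarantee does. In this event the cosine between $y$ and $y^*$ in the $H$-inner product is at least $\sqrt3/2$.

Let $b=\min(\|p\|_H,\|y^*\|_H)$, and note that $q_i^\nu(p)\le2b\|y^*\|_H$. Rescale $y$ so that $\|y\|_H=b$. Then
$$q_i^\nu(y)\ge(\sqrt3-1)\,b\,\|y^*\|_H\ge\tfrac13q_i^\nu(p)\ge g/6 .$$

If $\nu\ge g$, then (4) is at least $g/6$. Otherwise $\nu\ge|\mu_k|$, so $H$ has condition number at most $7$. Then $\|y\|^2\le7\|p\|^2\le\frac74$, and (4) is at least $g/17$. ∎

**Lemma 15.** *A global step uses $O((1+\sqrt{\sigma_k/\xi})\,\ell)$ calls. If $\|N\|>|\mu_k|+\xi$, it gains at least $\xi/2$ with probability at least $\frac12$.*

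*Proof.* Let $v$ be a unit eigenvector of $N$ whose eigenvalue has modulus $\|N\|$. The variable $v^\top B^{1/2}w_0$ is Gaussian with variance at least $\lambda_{\min}(B)$, and $\mathbb E\|w_0\|_B^2\le d\|B\|$. So with probability at least $0.9$, the start has cosine at least $\eta=1/(100\sqrt{d\kappa})$ with $v$. We run the subroutines with this $\eta$ and failure probability $0.1$, which gives the cost.

If $\|N\|\le U$, Lemma 11 gives a unit $x$ with $|x^\top Nx|\ge\|N\|-\xi/2$.

If $\|N\|>U$, Lemma 9 gives an iterate with $\|Nx\|>4(|\mu_k|+\xi)\|x\|$. For the first such iterate, $y=\mathcal S(Nx)$ satisfies $\|y-Nx\|\le\frac12\|Nx\|$ with probability at least $0.9$. Then $y^\top Nx\ge2(|\mu_k|+\xi)\|x\|\|y\|$. So $N$ has a Ritz value of modulus at least $2(|\mu_k|+\xi)$ on $\mathrm{span}(x,y)$.

Applying $\Pi$ and normalizing cannot decrease $|x^\top Nx|$. In both cases (3) gives the claim. ∎

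**Proof of Theorem 5.** Let $\xi_j=2^{-j}$. We show that stage $j$ ends with $\Delta\le5k\xi_j$. This holds for $j=0$, because $\Delta\le k$.

Suppose stage $j$ starts with $\Delta\le10k\xi_j$. While $\Delta>5k\xi_j$, Lemmas 14 and 15 and the bound $\chi\le2k$ show that each round has expected gain at least $\xi_j/68$. From any such state, the expected time to reach the target is therefore at most $680k$. By Markov's inequality, each block of $1360k$ rounds reaches it with probability at least $\frac12$.

For large $C$, stage $j$ thus fails with probability at most $0.01/(J-j+1)^2$. These probabilities sum to less than $0.02$. The stages cost
$$O\Big(k\ell\sum_{j=1}^J\log(J-j+2)\big(1+\sqrt{\sigma_k/\xi_j}\big)\Big)=O\big(k\ell\,(\rho^{-1/2}+J\log J)\big)$$
calls. Since $J=O(\log(\gamma/\rho))$, we have $J\log J=O(\rho^{-1/2}+\log\gamma\log\log\gamma)$.

In the second phase, $\xi=\xi_J\le\omega/4$. If $\|N\|\le|\mu_k|+\xi$, Lemmas 12 and 14 give expected gain at least $\Delta/(136k)$. Otherwise Lemma 15 gives expected gain at least $\xi/(4\ell)$. Consider the nonnegative, increasing, concave potential
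$$\psi(\Delta)=\frac{\ell\Delta}\xi+k\log\Big(1+\frac\Delta{\epsilon^2\omega}\Big).$$
While $\Delta>\epsilon^2\omega$, we have $\psi'(\Delta)\ge\ell/\xi+k/(2\Delta)$. By concavity, each round then decreases $\psi$ by at least $1/272$ in expectation.

Initially $\psi\le\psi(5k\xi)=O(k(\ell+\log\frac1\epsilon))$. So for large $C$, the phase reaches $\Delta\le\epsilon^2\omega$ with probability at least $0.99$. The error is then at most $\epsilon$ by Lemma 12. Each round costs $O(\rho^{-1/2})$ calls in expectation, and Markov's inequality bounds the total with probability at least $0.99$.

For the arithmetic, store an orthonormal basis of $\mathcal W$, its products with $A$ and $B$, and its $k\times k$ Rayleigh matrix. Applying $\Pi$ costs $O(dk)$, and evaluating an offer costs $O(dk+k^3)$. Accepting an offer deletes one direction from a $(k+1)$-dimensional space, which one Householder reflection does in $O(dk)$. ∎

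### B.3 CCA Setting

**Proof of Theorem 6.** Apply Theorem 5 with $2k$ in place of $k$ and error $\epsilon/2$. Work in the coordinates of $M$, and let $W$ be an orthonormal basis of the output, with blocks $W_x$ and $W_y$.

The projector onto the true eigenspace is $\mathrm{diag}(P_x,P_y)$, where $P_x$ and $P_y$ project onto the canonical subspaces. It differs from $WW^\top$ by at most $\epsilon/2$ in norm. Hence $\|W_xW_x^\top-P_x\|\le\epsilon/2$.

Let $V$ hold the top $k$ eigenvectors of $W_xW_x^\top$, with eigenvalue matrix $\Lambda\succeq(1-\epsilon/2)I$. These are obtained explicitly from the $2k\times2k$ matrix $W_x^\top W_x$. Since
$$(I-P_x)V\Lambda=(I-P_x)(W_xW_x^\top-P_x)V,$$
we get $\|(I-P_x)V\|\le\epsilon$. The second view is treated in the same way. ∎

### B.4 Lower Bound

Suppose the algorithm makes at most $n-2$ products. We answer each query with its products by both $A$ and $B$. We count the unit vector $w_0$ as the first query and the output as the last. By linearity, and by padding, we may assume that the queries are orthonormal vectors $g_1=w_0,g_2,\dots,g_n$. Let $\mathcal G$ be their span and $P$ its projector.

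Fix a $d\times m$ matrix $Q$ with orthonormal columns. When $g_j$ arrives, choose a unit vector $f_j$ orthogonal to the columns of $Q$, to $g_1,\dots,g_j$, and to $f_1,\dots,f_{j-1}$. Put
$$T=\sum_{j=1}^nf_jg_j^\top .$$
Then $T^\top T=P$, $TP=T$ and $Q^\top T=0$. Also $T^{n+1}=0$, because $Tf_j\in\mathrm{span}(f_i:i>j)$.

The vectors $Tg_j=f_j$, $T^\top Tg_j=g_j$ and $T^\top g_j=\sum_{i<j}(f_i^\top g_j)g_i$ are all determined at time $j$. So we can answer products with $(I-\tau T)^\top(I-\tau T)$ as the queries arrive.

**Lemma 16** (Volume). *For $0<\tau<1$, the matrix $Y=(I-T/\tau)^{-1}Q$ satisfies*
$$Q^\top Y=I,\qquad Y^\top(I-\tau T)P=0,\qquad\det(Y^\top Y)\le(1-\tau^2)^{-m}\tau^{-2n}.$$

*Proof.* We have $Y=Q+TY/\tau$. Multiplying by $Q^\top$ gives the first identity. Multiplying by $T^\top$ gives $\tau T^\top Y=PY$, which is the second.

Let $y_j=Y^\top g_j$ and $Y_j=Q+\tau^{-1}\sum_{i\le j}f_iy_i^\top$, so that $Y_n=Y$. Define
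$$\Gamma_j=I+(\tau^{-2}-1)\sum_{i\le j}y_iy_i^\top .$$
For $i\le j$ we have $y_i=Y_{j-1}^\top g_i$, since $f_l\perp g_i$ for $l\ge j$. Bessel's inequality gives
$$\sum_{i\le j}y_iy_i^\top\preceq Y_{j-1}^\top Y_{j-1}=I+\tau^{-2}\sum_{i<j}y_iy_i^\top,$$
that is, $y_jy_j^\top\preceq\Gamma_{j-1}$. Therefore
$$\frac{\det\Gamma_j}{\det\Gamma_{j-1}}=1+(\tau^{-2}-1)\,y_j^\top\Gamma_{j-1}^{-1}y_j\le\tau^{-2}.$$
The claim follows from $(1-\tau^2)Y^\top Y\preceq\Gamma_n$. ∎

**Lemma 17** (Planting). *Let $M$ be symmetric and $\lambda>\lambda_{\max}(M)$. Let $\mathcal X$ be a subspace with $2\dim\mathcal X+2\le d$, and let $u\ne0$ be orthogonal to $(\lambda I-M)\mathcal X$. There is a symmetric $M'$ such that:*

1. *$M'$ agrees with $M$ on $\mathcal X$;*
2. *$M'$ has a unit eigenvector $v$ with eigenvalue $\lambda$, and its other eigenvalues lie in $[\lambda_{\min}(M),\lambda_{\max}(M)]$;*
3. *$v^\top x=u^\top x/(2\|u\|)$ for all $x\in\mathcal X$.*

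*Proof.* Take a unit vector $f$ orthogonal to $\mathcal X$, $M\mathcal X$ and $u$. Let
$$v=\frac u{2\|u\|}+\frac{\sqrt3}2f,\qquad h=(\lambda I-M)v,\qquad M'=M+\frac{hh^\top}{h^\top v}.$$
Then $h\perp\mathcal X$, $h^\top v>0$ and $M'v=\lambda v$. The other eigenvalues are located by interlacing. ∎

By item 3, every vector in $\mathcal X$ has cosine at most $\frac12$ with $v$, and so has error greater than $\frac12$. It remains to plant $v$ so that the starting vector has cosine at least $\eta$ with it.

**Proof of Theorem 7.** We prove the two terms separately.

**The term $\sqrt\kappa\,L^2\log(1/\rho)$.** Set
$$\Lambda=\log\frac1{4\rho}\ge1,\qquad m=\Big\lceil\frac{L\Lambda}{20}\Big\rceil,\qquad n=\Big\lfloor\frac{\sqrt\kappa\,mL}{28}\Big\rfloor,\qquad\tau=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
For $\kappa\ge2$ we have $1-\tau^2\ge\kappa^{-1/2}$ and $\log(1/\tau)\le7/\sqrt\kappa$.

Let $a_i=2\rho e^{i\Lambda/m}\in[2\rho,\frac12]$ for $i\in[m]$. Choose $Q$ with $w_0=Q\mathbf 1/\sqrt m$, and put
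$$M=Q\,\mathrm{diag}(1-a_i)\,Q^\top,\qquad G=I-\tau T,\qquad\mathcal X=G\mathcal G .$$
Since $MT=0$, we have $MG=M$ and $G^\top MG=M$. We answer queries according to $A=M/2$ and $B=G^\top G$. The spectrum of $B$ lies in $[(1-\tau)^2,(1+\tau)^2]$, so its condition number is at most $\kappa$.

The candidate eigenvalues are $1+a_j$ for $j\in[m]$. Let $k_j=Q^\top((1+a_j)I-M)^{-1}Mw_0$. Its $i$th entry is $(1-a_i)/(\sqrt m\,(a_i+a_j))$. Cauchy's determinant formula gives
$$\det[k_1,\dots,k_m]=\prod_i\frac{1-a_i}{2a_i\sqrt m}\ \prod_{i<j}\tanh^2\frac{(j-i)\Lambda}{2m}\ \ge\ (2\sqrt m)^{-m}e^{-5m^2/\Lambda}.$$
Here we used
$$\sum_{l\ge1}\log\coth\frac{l\Lambda}{2m}\le\frac m\Lambda\int_0^\infty\log\coth\frac x2\,dx=\frac{\pi^2m}{4\Lambda}.$$
By Hadamard's inequality and Lemma 16, some $j$ satisfies
$$\|(Y^\top Y)^{-1/2}k_j\|\ge\frac{\sqrt{1-\tau^2}}{2\sqrt m}\,\tau^{n/m}e^{-5m/\Lambda}.\tag{6}$$

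For this $j$, let $\lambda=1+a_j$, $y=(Y^\top Y)^{-1}k_j$ and $u=(\lambda I-M)^{-1}Yy$. By Lemma 16, $u\perp(\lambda I-M)\mathcal X$. Also $\|u\|\le\|Yy\|/(2\rho)$.

The vector $x_0=Gw_0\in\mathcal X$ has norm at most $\sqrt2$. Using $Y^\top Q=I$,
$$\lambda u^\top x_0=u^\top Mx_0=u^\top Mw_0=y^\top k_j=\|Yy\|^2 .$$
The norm $\|Yy\|$ equals the left side of (6).

Apply Lemma 17, and let $A'=G^\top M'G/2\succeq0$. The pair $(A',B)$ gives the same answers to all queries. Its eigenvalues are those of $M'/2$. So $\sigma_1\in[\frac12,\frac34]$, and the relative gap is at least $1-1/(1+2\rho)\ge\rho$.

The map $G$ carries angles in the $B$-inner product to Euclidean angles. Hence the output has error greater than $\frac12$, while
$$\cos\theta_0=\frac{u^\top x_0}{2\|u\|\|x_0\|}\ge\frac\rho{5\sqrt m\,\kappa^{1/4}}\exp\Big(-\frac{5m}\Lambda-\frac{7n}{m\sqrt\kappa}\Big)\ge\frac{\rho\,e^{-5}}{5\sqrt m\,\kappa^{1/4}}\,e^{-L/2}.$$
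This is at least $\eta=e^{-L}$ when $\eta\le(\rho/\kappa)^C$ and $C$ is large. So the instance is valid and the algorithm fails on it. Finally, $n\ge c\sqrt\kappa\,L^2\log(1/\rho)$.

**The term $\sqrt{\kappa/\rho}\,L$.** This is the classical Krylov bound, included for completeness. Let $b=12/\kappa$ and $a=2\rho b$. Choose $\tau\in(0,1)$ with $\tau+1/\tau-2=a$. Then $\log(1/\tau)\le\sqrt a\le1/\tau-\tau$. Take $Q=w_0$ and $n+1=\lfloor L/(2\sqrt a)\rfloor$.

Let $H=(I-T)^\top(I-T)$, so that $0\preceq H\preceq4I$. Answer queries according to $A=I$ and $B=I+(H+aI)/b$.

For $s\in\{\tau,1/\tau\}$, the vector $y_s=(I-T/s)^{-1}w_0$ satisfies $Ty_s=s(y_s-w_0)$ and $T^\top y_s=Py_s/s$. Hence $P(H+aI)y_s=sw_0$. It follows that $u=y_\tau/\tau-\tau y_{1/\tau}$ is orthogonal to $(H+aI)\mathcal G$. Moreover,
$$u^\top w_0=1/\tau-\tau\ge\sqrt a,\qquad\|u\|\le2(n+1)\tau^{-(n+1)}.$$

Apply Lemma 17 to $-H$, with $\lambda=a$ and $\mathcal X=\mathcal G$. This changes $B$ without changing any answer. The new $B$ has eigenvalue $1$ at $v$, and its other eigenvalues lie in $[1+2\rho,\,1+2\rho+\kappa/3]\subseteq[1,\kappa]$.

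The cosine in the $B$-inner product between $w$ and $v$ is $|v^\top w|/\|w\|_B$. It is at most $\frac12$ for the output. For $w_0$ it is at least $a\,e^{-L/2}/(2L\sqrt\kappa)\ge\eta$. So the algorithm fails on a valid instance, and $n\ge c\sqrt{\kappa/\rho}\,L$.

**Free solver calls.** For $\kappa=2$, both constructions keep the spectrum of $B$ in an interval $[\beta,2\beta]$ that is fixed in advance. Multiplication by $2/(3\beta)$ is then a solver of accuracy $\frac19$. The algorithm can simulate this solver without making any query, so the same bound holds. ∎
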